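# On the Number of Decomposition Iterations under Distributional Ambiguity: A Square-Root Law in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each iteration, a decomposition method for two-stage distributionally robust optimization (DRO) solves all $N$ scenario linear programs at one first-stage point. We ask how many iterations are needed for $\epsilon$-optimality when the decision enters the recourse costs, the right-hand sides, and possibly the ambiguity set. We fix the first-stage dimension $n$, assume bounded recourse sensitivities on a box around the feasible region, and treat all other computation as free. We define a quantity $M(\epsilon)$, between $\epsilon^{-n/2}$ and $\epsilon^{-n}$, from the square root of the number of disjoint events that admissible distributions can make likely. A randomized algorithm certifies $\epsilon$-optimality in $O(M(\epsilon)\log^{n+2}(1/\epsilon))$ expected iterations. For every decision-independent ambiguity set, no algorithm has a worst-case order better than $M(\epsilon)$. With convex recourse, a box as feasible region, and no first-stage cost, a decision-dependent mean-variance set can force order $\min\{\sqrt N\epsilon^{-n/2},\epsilon^{-n}\}$ iterations, whereas $O(\log(1/\epsilon))$ suffice for any decision-independent set. The main tool is a Mahler-type volume product inequality for maximal monotone operators.

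## 1. Introduction

In DRO, a decision may change both the plausible distributions and the cost of reacting to an outcome. A price, for example, shifts demand and also sets the revenue lost on an unsold unit. Rahimian and Mehrotra (2026) study a two-stage model with both effects. They propose a decomposition algorithm and state that it reaches $\epsilon$-optimality in finitely many iterations, without a rate. On their larger instances, decision dependence multiplies the running time by a factor of 2 to 25.

This leaves three questions. What is the best iteration bound that any decomposition method can have for this model? Which feature of the ambiguity set controls it? And how large can the cost of decision dependence be? For a fixed number of first-stage variables, we answer these questions up to logarithmic factors.

### 1.1. Representative Ambiguity Sets

Table 1 specializes our bounds to familiar sets centered at the uniform distribution on $N$ scenarios. The number of scenarios is irrelevant under a $\chi^2$ constraint, but it matters under a total variation constraint.

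**Table 1.** Optimal worst-case number of iterations, up to constants and powers of $\log(1/\epsilon)$, for fixed $n\ge2$ under Assumptions A1–A4.

| Ambiguity set | Iterations |
|---|---|
| One distribution | $\epsilon^{-n/2}$ |
| $p_\omega\le\kappa/N$ for all $\omega$, with $1\le\kappa\le N$ | $\min\{\sqrt\kappa\,\epsilon^{-n/2},\epsilon^{-n}\}$ |
| $\chi^2$ ball $N\sum_\omega p_\omega^2\le\kappa$, with $1\le\kappa\le N$ | $\min\{\sqrt\kappa\,\epsilon^{-n/2},\epsilon^{-n}\}$ |
| Total variation ball of radius $\rho\in(0,1]$ | $\epsilon^{-n/2}+\min\{\sqrt N(\rho/\epsilon)^{n/2},(\rho/\epsilon)^n\}$ |

### 1.2. Contributions

Our complexity results are for fixed $n$ under Assumptions A1–A4 of Section 2. They count iterations, not running time.

- We bound the number of iterations by $M(\epsilon)$ times a polylogarithmic factor, for arbitrary decision-dependent ambiguity sets and mixed-integer first stages (Theorem 2).
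- We prove a lower bound of order $M(\epsilon)$ against all randomized algorithms, separately for *each* decision-independent ambiguity set (Theorem 3).
- We show that decision dependence alone, in a moment set of the form used by Rahimian and Mehrotra, can raise the complexity from logarithmic to order $\min\{\sqrt N\epsilon^{-n/2},\epsilon^{-n}\}$ (Theorem 4). For $n\ge2$, this is the largest possible order up to one logarithm.
- We prove a volume product inequality for maximal monotone operators (Theorem 1), which may be useful elsewhere.

### 1.3. Literature Review

#### 1.3.1. Decision Dependence and Nonconvex Recourse

Luo and Mehrotra (2020) and Basciftci et al. (2021) reformulate DRO problems with decision-dependent ambiguity. For recourse whose costs depend on the first stage, Liu et al. (2020) and Li and Cui (2024) compute critical points, and Zhong et al. (2024) build polynomial lower approximations. Kang and Bansal (2025) give finite methods for binary first stages.

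For general nonconvex stochastic programs, Zhang and Sun (2022) prove that their dual dynamic programming algorithms need order $\epsilon^{-n}$ iterations in the worst case. Grid search gives that rate in our model, and we know of no better published bound for it. The exponent $n/2$ appears in the algorithm of Vavasis (1992) for indefinite quadratic programs.

Our lower model of the recourse is not new. It is a form of the saddle-function bounds of Baucke et al. (2018) and Downward et al. (2020). Filippi (2004) interpolates optimal solutions of parametric linear programs in a similar way.

#### 1.3.2. Approximation of Convex Bodies and Functions

The exponent $n/2$ in convex approximation goes back to Dudley (1974). The closest work to our analysis is that of Arya et al. (2022). They pair regions of a convex body with regions of its polar, and use the inequality of Mahler (1939) to show that few regions are small. Bonito et al. (2026) also use Mahler's inequality, to recover convex functions from samples at near-optimal rates. Klartag and Milman (2005) prove a version of that inequality for convex functions, and Kuperberg (2008) studies it through the indefinite quadratic form that we use.

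#### 1.3.3. Distinguishing Features of this Work

We borrow the primal-dual counting strategy of Arya et al. However, our recourse functions are neither convex nor concave. Their approximation error is governed by a monotone map that need not be a subdifferential, so there is no polar body to work with. Theorem 1 supplies the missing inequality. We combine it with random sampling in the style of Clarkson (1995) and Gärtner and Welzl (2001). The lower bounds use the classical device of a hidden local perturbation (Nemirovski and Yudin 1983), with perturbations adapted to the ambiguity set.

### 1.4. Organization

Section 2 defines the model. Section 3 analyzes the approximation error, Section 4 gives the algorithm, and Section 5 gives the lower bounds. Section 6 concludes. Proofs and technical lemmas are in the Electronic Companion (EC).

**Notation.** Let $[N]=\{1,\dots,N\}$, $\mathcal U=[0,1]^n$, and $\mathcal U^+=[-1,2]^n$. An *event* is a set $A\subseteq[N]$, and $p(A)=\sum_{\omega\in A}p_\omega$. The norm $\|\cdot\|$ is Euclidean, and $(a)_+=\max\{a,0\}$. The positive constants $c,c_0,C_1$, and those in $O(\cdot)$, depend only on $n$. Throughout, $0<\epsilon\le1/2$.

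## 2. Problem Formulation

We consider

$$\inf_{x\in\mathcal X}\ F(x):=f(x)+\max_{p\in\mathcal P(x)}\sum_{\omega\in[N]}p_\omega h_\omega(x),\tag{1}$$

where

$$h_\omega(x)=\min\{(q_\omega+L_\omega^\top x)^\top y:\ D_\omega y\ge B_\omega x+b_\omega,\ y\ge0\}.\tag{2}$$

The set $\mathcal X\subseteq\mathcal U$ is nonempty and otherwise arbitrary, so it may be a rescaled mixed-integer set. The function $f$ is bounded below on $\mathcal X$. A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $F(x)\le\inf_{\mathcal X}F+\epsilon$. The recourse is convex if all $L_\omega=0$.

**A1 (Finite Sample Space).** There are $N$ scenarios, and they do not depend on $x$.

**A2 (Nonempty Ambiguity Set).** For $x\in\mathcal X$, $\mathcal P(x)$ is a nonempty compact set of probability vectors.

**A3 (Bounded Sensitivities).** For each $x\in\mathcal U^+$ and $\omega\in[N]$, the instance specifies an optimal primal-dual pair $(y_\omega(x),\pi_\omega(x))$ of (2). The vectors $u_\omega(x):=B_\omega^\top\pi_\omega(x)$ and $w_\omega(x):=L_\omega y_\omega(x)$ lie in $[-1,1]^n$.

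**A4 (Access to the Recourse).** An algorithm knows $\mathcal X$, $f$, $\mathcal P(\cdot)$, and $\epsilon$. In one *iteration*, it queries a point $x\in\mathcal U^+$ and receives $h_\omega(x),u_\omega(x),w_\omega(x)$ for all $\omega$. Other computation is not charged.

Any uniform bound in A3 can be scaled to 1. Under A4, nonconvex master problems are delegated to an oracle, as in Rahimian and Mehrotra (2026). An algorithm *solves* a class of instances if, on each of them, it returns an $\epsilon$-optimal point with probability at least $2/3$. Its *iteration complexity* is the supremum over the class of its expected number of iterations.

**Remark 1.** The master problem must be allowed nonlinear cuts, because Theorem 2 of Rahimian and Mehrotra (2026), which uses linear cuts, does not hold as stated. Take $N=1$, $\mathcal X=[0,1]$, $f(x)=x^2$, and $h(x)=\min_{0\le y\le1}(1-2x)y$. The optimal value is $0$. In their master variables $(x,\lambda,\theta)$, every valid linear cut holds at $(0,0,0)$ and $(1,0,-1)$, and hence at $(1/2,0,-1/2)$. The master value therefore never exceeds $-1/4$, and their stopping test is never met when $\epsilon<1/4$. We do not use that theorem. ∎

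### 2.1. A Complexity Measure for Ambiguity Sets

Let $\overline{\mathcal P}=\bigcup_{x\in\mathcal X}\mathcal P(x)$, and let $\overline P(A)=\sup_{p\in\overline{\mathcal P}}p(A)$. For $a\in(0,1]$, let $K(a)$ be the largest number of pairwise disjoint events $A$ with $\overline P(A)\ge a$. Define

$$M(\epsilon):=\sup_{0<a\le1}\ \min\Big\{\sqrt{K(a)}\,(a/\epsilon)^{n/2},\ (a/\epsilon)^n\Big\}.\tag{3}$$

Since $1\le K(a)\le N$, we have

$$\epsilon^{-n/2}\le M(\epsilon)\le\min\{\sqrt N\epsilon^{-n/2},\epsilon^{-n}\},\qquad M(\epsilon/\gamma)\le\gamma^nM(\epsilon)\quad(\gamma\ge1).\tag{4}$$

## 3. Monotone Reformulation of the Approximation Error

Let $\mathcal S\subseteq\mathcal U^+$ be a finite set of queried points that includes the vertices of $\mathcal U^+$. Let $\Lambda(x;\mathcal S)$ be the set of probability vectors $\lambda$ on $\mathcal S$ with $\sum_s\lambda_ss=x$. Put $m_\omega=u_\omega-w_\omega$, and define

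$$\underline h_\omega(x;\mathcal S)=\max_{\lambda\in\Lambda(x;\mathcal S)}\sum_s\lambda_s\big[h_\omega(s)+u_\omega(s)^\top(x-s)\big],$$

$$\Delta_\omega(x;\mathcal S)=\min_{\lambda\in\Lambda(x;\mathcal S)}\sum_s\lambda_s\,m_\omega(s)^\top(s-x).$$

Both are computable from the answers at $\mathcal S$. The gap $\Delta_\omega$ does not increase when $\mathcal S$ grows.

**Proposition 1.** *Suppose that A3 holds. For $x,x'\in\mathcal U$ and $s,s'\in\mathcal U^+$:*

1. $0\le h_\omega(x)-\underline h_\omega(x;\mathcal S)\le\Delta_\omega(x;\mathcal S)\le4n$;
2. $(m_\omega(s)-m_\omega(s'))^\top(s-s')\ge0$;
3. $\Delta_\omega(x;\mathcal S)=\max_{v\in\mathbb R^n}\min_{s\in\mathcal S}(m_\omega(s)-v)^\top(s-x)$;
4. $\Delta_\omega(x;\mathcal S)\le\Delta_\omega(x';\mathcal S)+6n\|x-x'\|_\infty$.

Thus $m_\omega$ is monotone. It need not be a subgradient map: if the recourse forces $y=Gx$ at cost $x^\top y$, then $m_\omega(x)=(G^\top-G)x$.

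### 3.1. A Volume Product Inequality

For $z=(x,m)\in\mathbb R^n\times\mathbb R^n$, let $Q(z)=x^\top m$. A set $\mathcal T$ is *monotone* if $Q(z-z')\ge0$ for all $z,z'\in\mathcal T$. It is *maximal monotone* if no larger set is monotone. A *$t$-cluster at* $z_0=(x_0,m_0)$ is a set $\Gamma\subseteq\mathcal T$ that contains $z_0$ and satisfies

$$|(x-x_0)^\top(m'-m_0)|\le t\qquad\text{for all }(x,m),(x',m')\in\Gamma.$$

We write $\Gamma_1$ and $\Gamma_2$ for the projections of $\Gamma$ onto the first and second factors.

**Theorem 1.** *Let $\mathcal T$ be maximal monotone, $z_0\in\mathcal T$, and $t>0$. Suppose that $\{z\in\mathcal T:Q(z-z_0)\le t\}$ is bounded. Then there is a finite $t$-cluster $\Gamma$ at $z_0$ with*

$$\operatorname{vol}(\operatorname{conv}\Gamma_1)\cdot\operatorname{vol}(\operatorname{conv}\Gamma_2)\ge c_0t^n.$$

When $\mathcal T$ is the subdifferential of half a squared norm, this gives Mahler's inequality for the unit ball and its polar, with a weaker constant.

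### 3.2. Few Queries Are Indispensable

A *$\nu$-net* is a finite subset of $\mathcal U^+$ that contains the vertices of $\mathcal U^+$ and meets every convex subset of $\mathcal U^+$ of volume at least $\nu$.

**Proposition 2.** *Suppose that A3 holds. There is $C_1\ge1$ such that, for every $\nu$-net $\mathcal S$, $\omega\in[N]$, and $t>0$,*

$$\big|\{x\in\mathcal S\cap\mathcal U:\ \Delta_\omega(x;\mathcal S\setminus\{x\})>t\}\big|\le C_1\nu t^{-n}.$$

This bound explains the square root. A net costs about $1/\nu$ iterations and serves all scenarios at once. Afterwards, each scenario needs only about $\nu\epsilon^{-n}$ further points. Balancing $1/\nu$ against $N\nu\epsilon^{-n}$ gives $\sqrt N\epsilon^{-n/2}$.

## 4. A Randomized Decomposition Algorithm

Let $\overline\Delta(x;\mathcal S)=\sup_{p\in\overline{\mathcal P}}\sum_\omega p_\omega\Delta_\omega(x;\mathcal S)$. Fix a grid $\mathcal G\subseteq\mathcal U$ of $O(\epsilon^{-n})$ points such that every point of $\mathcal U$ is within $\ell_\infty$-distance $\epsilon/(24n)$ of $\mathcal G$.

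**Algorithm 1.** *Input:* $\epsilon$, a number $\nu\in(0,1/2]$, and a positive integer $d$.

1. Query a $\nu$-net $\mathcal S$ of size $O(\nu^{-1}\log(1/\nu))$. Such a net exists by Lemma EC.2.
2. While $\mathcal W:=\{x\in\mathcal G:\overline\Delta(x;\mathcal S)>\epsilon/4\}$ is nonempty, query a uniformly random subset of $\mathcal W$ of size $\min\{2d,|\mathcal W|\}$, and add it to $\mathcal S$.
3. Return an $(\epsilon/2)$-optimal solution of (1) with each $h_\omega$ replaced by $\underline h_\omega(\cdot\,;\mathcal S)$.

Each queried point counts as one iteration.

**Theorem 2.** *Suppose that A1–A4 hold. Algorithm 1 always terminates with an $\epsilon$-optimal solution of (1). Moreover, $\nu$ and $d$ can be chosen from $n$, $\epsilon$, and $\overline{\mathcal P}$ to achieve either of the following.*

1. *The expected number of iterations is $O(M(\epsilon)\log^{n+2}(1/\epsilon))$.*
2. *If $n\ge2$ and $\kappa:=\sum_\omega\overline P(\{\omega\})\le\epsilon^{-n}$, the expected number of iterations is $O(\sqrt\kappa\,\epsilon^{-n/2}\log(1/\epsilon))$.*

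Note that $\kappa\le N$. When $\kappa>\epsilon^{-n}$, one can instead query all of $\mathcal G$ and the vertices of $\mathcal U^+$, which takes $O(\epsilon^{-n})$ iterations.

## 5. Lower Bounds

### 5.1. Nonconvex Recourse

**Theorem 3.** *Let $\mathcal P$ be any nonempty compact set of probability vectors on $[N]$. Consider the instances satisfying A1–A3 with $\mathcal X=\mathcal U$, $f=0$, and $\mathcal P(x)=\mathcal P$ for all $x$. Every algorithm that solves this class under A4 has iteration complexity at least $cM(\epsilon)-1$.*

**Corollary 1.** *Let $n\ge2$. For each ambiguity set in Table 1, $M(\epsilon)$ equals the listed expression up to factors depending only on $n$.*

A decision-dependent ambiguity set has the same $M(\epsilon)$ as the decision-independent set $\operatorname{cl}\overline{\mathcal P}$. Hence, when nonconvex recourse is allowed, decision dependence costs at most a polylogarithmic factor over the worst case for that pooled set.

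### 5.2. Convex Recourse

For convex recourse, the cost can be much larger. Given support points $\xi_\omega\in\mathbb R^n$ and $\sigma>0$, let

$$\mathcal P(x)=\Big\{p\ge0:\ \sum_\omega p_\omega=1,\ \ \sum_\omega p_\omega\xi_\omega=x,\ \ \sum_\omega p_\omega\xi_{\omega,j}^2\le\sigma^2+x_j^2,\ j\in[n]\Big\}.\tag{5}$$

This is the moment set of Rahimian and Mehrotra with nominal mean $x$ and constant nominal standard deviation. Its tolerances are $\tau_\mu=\underline\tau_\sigma=0$ and $\overline\tau_\sigma=1$, one of the settings in their runtime experiments.

**Theorem 4.** *Consider instances satisfying A1–A3 with $\mathcal X=\mathcal U$, $f=0$, and all $L_\omega=0$, accessed as in A4.*

1. *For every decision-independent ambiguity set, $O(\log(1/\epsilon))$ iterations suffice.*
2. *For every $N\ge4^n$ and $\epsilon\le1/32$, there are $N$ support points and $\sigma>0$ for which (5) satisfies A2, and every algorithm that solves the class with ambiguity set (5) has iteration complexity at least $c\min\{\sqrt N\epsilon^{-n/2},\epsilon^{-n}\}-1$.*

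Part 1 is classical and is included for comparison. Part 2 shows that, once $N\ge\epsilon^{-n}$, no decomposition method improves on the worst-case order of grid search.

**Remark 2.** Within each hard family, the instances differ only in the vectors $b_\omega$. Both lower bounds persist if the algorithm knows $q_\omega,L_\omega,D_\omega,B_\omega$ and receives the full pairs $(y_\omega(x),\pi_\omega(x))$; see Section EC.3. ∎

## 6. Conclusion

In fixed dimension, the quantity $M(\epsilon)$ determines, up to logarithms, the worst-case number of decomposition iterations for every decision-independent ambiguity set with recourse (2). It also gives an upper bound under arbitrary decision dependence. Decision-dependent moment sets can attain the largest possible order even when the recourse is convex.

These results have limits. The constants grow at least exponentially with $n$, the work between iterations is not counted, and the hard recourse problems grow with $1/\epsilon$. For a particular decision-dependent set, pooling the distributions may overestimate the complexity. A characterization for each such set remains open, as do the exact logarithmic factors and a matching deterministic algorithm.

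## Electronic Companion

We use three classical results.

- **Minty (1962).** A monotone set $\mathcal T$ is maximal if and only if $\{x+m:(x,m)\in\mathcal T\}=\mathbb R^n$.
- **John (1948).** A convex body contains an ellipsoid whose dilation by $n$ about its center contains the body. For an origin-symmetric body, the center can be the origin and the factor can be $\sqrt n$.
- **The net theorem** (Haussler and Welzl 1987; Matoušek 2002, Chapter 10). Given a probability measure, a family of measurable sets of bounded VC-dimension, and $\alpha\le1/2$, some set of $O(\alpha^{-1}\log(1/\alpha))$ points meets every member of measure at least $\alpha$. We apply this only to open ellipsoids and a uniform measure.

### EC.1. Proofs of Section 3

**Proof of Proposition 1.** We drop $\omega$. Let $x=\sum_s\lambda_ss$ be a convex combination of points of $\mathcal U^+$. The primal and dual constraints of (2) are jointly linear in $x$ and the respective variables. Hence $\sum_s\lambda_sy(s)$ is primal feasible and $\sum_s\lambda_s\pi(s)$ is dual feasible at $x$. Their objective values give

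$$\sum_s\lambda_s\big[h(s)+u(s)^\top(x-s)\big]\le h(x)\le\sum_s\lambda_s\big[h(s)+w(s)^\top(x-s)\big].$$

The two bounds differ by $\sum_s\lambda_sm(s)^\top(s-x)$. For $x\in\mathcal U$, each $m(s)^\top(s-x)$ is at most $\|m(s)\|_1\|s-x\|_\infty\le4n$. This proves part 1.

For two points with equal weights, the difference is $\frac14(m(s)-m(s'))^\top(s-s')$, which proves part 2. Part 3 is linear programming duality.

For part 4, let $\theta=\|x-x'\|_\infty\in(0,1]$ and $x''=x'+(x-x')/\theta\in\mathcal U^+$. Let $\lambda'$ attain $\Delta(x';\mathcal S)$, and take any $\lambda''\in\Lambda(x'';\mathcal S)$. Then $(1-\theta)\lambda'+\theta\lambda''\in\Lambda(x;\mathcal S)$, so

$$\Delta(x;\mathcal S)\le(1-\theta)\big[\Delta(x';\mathcal S)+2n\theta\big]+4n\theta\le\Delta(x';\mathcal S)+6n\theta.\qquad∎$$

**Proof of Theorem 1.** Replacing $\mathcal T$ by $t^{-1/2}(\mathcal T-z_0)$, we may assume $z_0=0$ and $t=1$. By Zorn's lemma, there is an inclusion-maximal $1$-cluster $\Gamma$ at $0$. It lies in $\{z\in\mathcal T:Q(z)\le1\}$, so it is bounded.

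For an invertible matrix $G$, the change of coordinates $(x,m)\mapsto(Gx,G^{-\top}m)$ preserves every pairing $x^\top m'$. It therefore preserves maximal monotonicity and maximal clusters. It also preserves the volume product.

For large $R$, the set $\{x:\|x\|\le R,\ |x^\top m|\le1\ \forall m\in\Gamma_2\}$ is a symmetric convex body containing $\Gamma_1$. By John's theorem, we may choose coordinates in which this body lies between the centered balls of radii $1$ and $\sqrt n$. Then

$$\|x\|\le\sqrt n\quad\text{and}\quad\|m\|\le1\le\sqrt n\qquad\text{for all }(x,m)\in\Gamma.$$

Set $\delta=1/(6\sqrt n)$ and $\eta=\delta^2/\sqrt n$. We claim that, for every unit vector $e$, some $x\in\Gamma_1$ has $|e^\top x|>\eta$.

Suppose not. Change coordinates again, with $G$ multiplying $e$ by $\sqrt n/\delta$ and fixing $e^\perp$. Every $(x,m)\in\Gamma$ now satisfies

$$|e^\top x|\le\delta,\qquad|e^\top m|\le\delta,\qquad\|x\|,\|m\|\le2\sqrt n.$$

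By Minty's theorem, some $(x^*,m^*)\in\mathcal T$ has $x^*+m^*=3\delta e$. Since $0\in\mathcal T$, we have $x^{*\top}m^*\ge0$, and hence $\|x^*\|,\|m^*\|\le3\delta$. Every pairing of this point with itself or with a point of $\Gamma$ has absolute value at most $3\delta\cdot2\sqrt n=1$. By maximality, $(x^*,m^*)\in\Gamma$. But then $3\delta=e^\top x^*+e^\top m^*\le2\delta$, a contradiction.

Exchanging the roles of $x$ and $m$ proves the same claim for $\Gamma_2$. We can therefore choose $n$ points of $\Gamma_1$ in succession, each at distance more than $\eta$ from the span of its predecessors. Together with $0$, they form a simplex of volume at least $\eta^n/n!$. Do the same in $\Gamma_2$. Keeping $0$ and one preimage of each chosen point gives a finite cluster, with $c_0=\eta^{2n}/(n!)^2$. ∎

For a finite cluster $\Gamma$ at $(x_0,m_0)$, define its *primal region* as $\frac12(x_0+\operatorname{conv}\Gamma_1)$ and its *dual region* as $\frac12(m_0+\operatorname{conv}\Gamma_2)$.

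**Lemma EC.1.** *Let $\Gamma$ and $\Gamma'$ be finite $t$-clusters at $z_0$ and $z_0'$ in one monotone set. If their primal regions meet, or their dual regions meet, then $Q(z_0-z_0')\le8t$.*

**Proof.** By hypothesis, there are independent random points $\zeta\in\Gamma$ and $\zeta'\in\Gamma'$ whose means agree in one factor, with $\Pr(\zeta=z_0)\ge1/2$ and $\Pr(\zeta'=z_0')\ge1/2$. In particular, $Q(\mathbb E\zeta-\mathbb E\zeta')=0$. The cluster condition gives

$$\mathbb EQ(\zeta-\mathbb E\zeta)=\mathbb EQ(\zeta-z_0)-Q(\mathbb E\zeta-z_0)\le t/2+t/4\le t,$$

and likewise for $\zeta'$. By monotonicity and independence,

$$\tfrac14Q(z_0-z_0')\le\mathbb EQ(\zeta-\zeta')=\mathbb EQ(\zeta-\mathbb E\zeta)+\mathbb EQ(\zeta'-\mathbb E\zeta')\le2t.\qquad∎$$

**Proof of Proposition 2.** We drop $\omega$ and let $\mathcal I$ be the set to be counted. We may assume that $\mathcal I\ne\emptyset$, so $t<4n$.

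*Step 1: a monotone set that isolates $\mathcal I$.* For $x\in\mathcal I$, Proposition 1(3) gives $v_x$ such that $(m(s)-v_x)^\top(s-x)>t$ for all $s\in\mathcal S\setminus\{x\}$. For $x\in\mathcal S\setminus\mathcal I$, put $v_x=m(x)$; the same expression is then nonnegative by Proposition 1(2). Let $\hat m(x)=m(x)+v_x$. For distinct $x,s\in\mathcal S$,

$$(\hat m(s)-\hat m(x))^\top(s-x)=(m(s)-v_x)^\top(s-x)+(m(x)-v_s)^\top(x-s).$$

This is nonnegative, and it exceeds $t$ if $x\in\mathcal I$. Extend the graph of $\hat m$ to a maximal monotone set $\mathcal T_0$, and let

$$\mathcal T=\{(x,m+tx/2):(x,m)\in\mathcal T_0\}.$$

The set $\mathcal T$ is monotone. It is maximal by Minty's theorem, because $\{(x,m/(1+t/2)):(x,m)\in\mathcal T_0\}$ is maximal monotone. The points $z_s=(s,\hat m(s)+ts/2)\in\mathcal T$ satisfy

$$Q(z_x-z_s)>t\qquad\text{for }x\in\mathcal I,\ s\in\mathcal S\setminus\{x\}.\tag{EC.1}$$

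*Step 2: boundedness.* Let $x\in\mathcal I$, and let $z'=(x',m'+tx'/2)\in\mathcal T$ satisfy $Q(z'-z_x)\le t/8$. Since $Q(z'-z_x)\ge\frac t2\|x'-x\|^2$, we have $x'\in[-\frac12,\frac32]^n$.

Let $s$ be the vertex of $\mathcal U^+$ with $s_j=2$ if $m'_j\ge0$ and $s_j=-1$ otherwise. As $s\notin\mathcal I$, we have $\|\hat m(s)\|_1=2\|m(s)\|_1\le4n$. Monotonicity of $\mathcal T_0$ gives

$$\tfrac12\|m'\|_1\le m'^\top(s-x')\le\hat m(s)^\top(s-x')\le10n.$$

Hence $z'\in\mathcal U^+\times[-23n,23n]^n$.

*Step 3: counting.* For each $x\in\mathcal I$, Theorem 1 gives a finite $(t/8)$-cluster at $z_x$. Its primal region lies in $\mathcal U^+$, its dual region lies in $[-23n,23n]^n$, and the product of their volumes is at least $c_0(t/32)^n$.

Each singleton $\{z_s\}$ is also a $(t/8)$-cluster. By (EC.1) and Lemma EC.1, the primal region of $x$ contains no other point of $\mathcal S$. Take a hyperplane through $x$. One of its open sides contains at least half the volume of that region, and this convex part misses $\mathcal S$. The primal region therefore has volume less than $2\nu$.

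Thus each dual region has volume at least $c_0(t/32)^n/(2\nu)$. The dual regions are pairwise disjoint, again by (EC.1) and Lemma EC.1. It follows that $|\mathcal I|\le2(46n)^n32^nc_0^{-1}\nu t^{-n}$. ∎

### EC.2. Proofs of Section 4

**Lemma EC.2.** *For $0<\nu\le1/2$, there is a $\nu$-net of size $O(\nu^{-1}\log(1/\nu))$.*

**Proof.** By John's theorem, a convex set of volume at least $\nu$ contains an open ellipsoid of volume at least $n^{-n}\nu$. Ellipsoids have VC-dimension bounded in terms of $n$. Apply the net theorem to the uniform measure on $\mathcal U^+$, and add the vertices. ∎

**Lemma EC.3.** *Let $A_1,\dots,A_k$ be events and $p^1,\dots,p^k\in\overline{\mathcal P}$, with $p^i(A_i)\ge4a>0$. Suppose that each scenario lies in at most $R$ of these events, where $R\ge1$. Then $k\le6RK(a)$.*

**Proof.** Select each index independently with probability $1/(2R)$. For a selected $i$, let $A_i'$ consist of the scenarios of $A_i$ that lie in no other selected event. These sets are disjoint.

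Given that $i$ is selected, each scenario of $A_i$ belongs to $A_i'$ with probability at least $1/2$. The ratio $p^i(A_i')/p^i(A_i)\in[0,1]$ thus has conditional mean at least $1/2$, so it is at least $1/4$ with conditional probability at least $1/3$. The expected number of selected $i$ with $p^i(A_i')\ge a$ is therefore at least $k/(6R)$. That number never exceeds $K(a)$. ∎

**Proof of Theorem 2.** *Correctness.* Since $\Delta_\omega(x;\mathcal S)=0$ for $x\in\mathcal S\cap\mathcal U$, the set $\mathcal W$ is disjoint from $\mathcal S$ and shrinks in every pass. At termination, Proposition 1(4) gives $\overline\Delta(x;\mathcal S)\le\epsilon/2$ on $\mathcal U$. By Proposition 1(1), the objective in Step 3 lies between $F-\epsilon/2$ and $F$. The output is therefore $\epsilon$-optimal.

*Number of passes.* Call $x\in\mathcal S\cap\mathcal U$ *essential* in $\mathcal S$ if $\overline\Delta(x;\mathcal S\setminus\{x\})>\epsilon/4$. Below, we choose $\nu$ and $d$ so that every $\nu$-net has at most $d$ essential points.

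Given this property, consider a pass with $|\mathcal W|>2d$. Let $\mathcal V$ be the random batch, and let $x$ be uniform on $\mathcal W\setminus\mathcal V$. The point $x$ remains in $\mathcal W$ after the pass exactly when it is essential in the $\nu$-net $\mathcal S\cup\mathcal V\cup\{x\}$. Conditional on the set $\mathcal V\cup\{x\}$, the point $x$ is uniform on it. Hence $x$ remains with probability at most $d/(2d+1)<1/2$.

A pass with $|\mathcal W|\le2d$ empties $\mathcal W$. So $\mathcal W$ is nonempty after $i$ passes with probability at most $2^{-i}|\mathcal G|$, and the expected number of passes is $O(\log(1/\epsilon))$. The expected number of iterations is

$$O\big(\nu^{-1}\log(1/\nu)+d\log(1/\epsilon)\big).\tag{EC.2}$$

*Part 1.* Set

$$J=\lceil\log_2(32n/\epsilon)\rceil,\quad\epsilon_1=\frac{\epsilon}{32J},\quad M_1=M(\epsilon_1),\quad\nu=\frac1{2C_1M_1},\quad d=\lceil3JM_1\rceil.$$

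Let $t_j=2^j\epsilon/8$ and $a_j=2^{-j}/(4J)$, so that $1/t_j=a_j/\epsilon_1$. Since $t_J\ge4n$, every $\Delta\in[0,4n]$ satisfies

$$\Delta\le\epsilon/8+\sum_{j=0}^{J-1}t_j\mathbf 1[\Delta>t_j].$$

Fix a $\nu$-net $\mathcal S$, and let $A_{x,j}=\{\omega:\Delta_\omega(x;\mathcal S\setminus\{x\})>t_j\}$. If $x$ is essential, then some $p\in\overline{\mathcal P}$ and some $j<J$ satisfy $p(A_{x,j})\ge\epsilon/(8Jt_j)=4a_j$. Assign $x$ to one such level $j$.

By Proposition 2, each scenario lies in at most

$$R_j:=C_1\nu t_j^{-n}=\frac{(a_j/\epsilon_1)^n}{2M_1}$$

of the events $A_{x,j}$ of level $j$. If $R_j<1$, no point is assigned to this level. Otherwise $(a_j/\epsilon_1)^n>M_1$, so (3) forces $K(a_j)(a_j/\epsilon_1)^n\le M_1^2$. By Lemma EC.3, at most $6R_jK(a_j)\le3M_1$ points are assigned to level $j$.

There are thus at most $d$ essential points. By (4), $\log(1/\nu)=O(J)$ and $M_1\le(32J)^nM(\epsilon)$. Substituting in (EC.2) gives $O(J^{n+2}M(\epsilon))$.

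*Part 2.* Take $\nu=\epsilon^{n/2}/(2\sqrt\kappa)$, and note that $\kappa\ge1$. An essential point $x$ satisfies

$$\sum_\omega\overline P(\{\omega\})\big(\Delta_\omega(x;\mathcal S\setminus\{x\})-\epsilon/8\big)_+>\epsilon/8.$$

For each $\omega$, Proposition 2 and $n\ge2$ give

$$\sum_{x\in\mathcal S\cap\mathcal U}\big(\Delta_\omega(x;\mathcal S\setminus\{x\})-\epsilon/8\big)_+\le\int_{\epsilon/8}^\infty C_1\nu t^{-n}\,dt\le C_1\nu(\epsilon/8)^{1-n}.$$

We may therefore take $d=\lceil C_1\kappa\nu(8/\epsilon)^n\rceil=O(\sqrt\kappa\,\epsilon^{-n/2})$. Since $\kappa\le\epsilon^{-n}$, we have $\log(1/\nu)=O(\log(1/\epsilon))$, and (EC.2) gives the claim. ∎

### EC.3. Proofs of Section 5

Both lower bounds use one construction. Given positive integers $k$ and $l$, divide $\mathcal U$ into $k^n$ closed cubes of side $1/k$, called *blocks*. Divide each block into $l^n$ cubes of side $2r$, where $r=1/(2kl)$, and call their interiors *cells*. The lattice $\mathcal Z=(r/n)\mathbb Z^n$ contains the vertices and centers of all cells.

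Let $\mathcal B$ be a box that is a union of blocks, let $\xi\in\mathbb R^n$, and let $H$ be a cell or the empty set. Define

$$\varphi^H_{\mathcal B,\xi}(x)=\max_{g\in(\mathcal Z\cap\mathcal B)\setminus H}\big(\|x-\xi\|^2-\|x-g\|^2\big).$$

This is a maximum of affine pieces with gradients $2(g-\xi)$.

**Lemma EC.4.** *Let $H$ be a cell with center $x_H$.*

1. *If $x\notin H$, then $\varphi^H_{\mathcal B,\xi}$ and $\varphi^\emptyset_{\mathcal B,\xi}$ have the same value and the same active pieces at $x$.*
2. *If $x\in\mathcal B\setminus H$, then $\varphi^H_{\mathcal B,\xi}(x)\ge\|x-\xi\|^2-r^2/4$.*
3. *We have $\varphi^H_{\mathcal B,\xi}(x_H)\le\|x_H-\xi\|^2-r^2$. If $H\subseteq\mathcal B$, then $\varphi^\emptyset_{\mathcal B,\xi}(x_H)=\|x_H-\xi\|^2$.*

**Proof.** Let $x\notin H$ and $g\in\mathcal Z\cap\mathcal B\cap H$. Then $\operatorname{cl}H\subseteq\mathcal B$, and some coordinate $x_j$ lies outside the $j$th open interval of $H$. Moving $g_j$ to the endpoint nearest $x_j$ gives a point of $\mathcal Z\cap\mathcal B$ strictly closer to $x$. So the piece $g$ is inactive at $x$, which proves part 1.

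Every point of $\mathcal B$ is within squared distance $n(r/(2n))^2\le r^2/4$ of $\mathcal Z\cap\mathcal B$. With part 1, this proves part 2. Part 3 holds because $x_H\in\mathcal Z$ and all points outside $H$ are at distance at least $r$ from $x_H$. ∎

**Lemma EC.5.** *Let $h=\max_i\alpha_i-\max_j\beta_j$, for finitely many affine functions with gradients in $[-1,1]^n$. On $\mathcal U^+$, $h$ has the form (2) with nonempty bounded feasible sets. It satisfies A3 with $u(x)=\nabla\alpha_i$ and $w(x)=-\nabla\beta_j$, where $i$ and $j$ are the first active indices at $x$. If all $\beta_j=0$, then $L=0$.*

**Proof.** Take $Y\ge\max_{\mathcal U^+}|\max_i\alpha_i|$. Minimize $y^+-y^--\sum_jy_j\beta_j(x)$ subject to

$$y^+-y^-\ge\alpha_i(x)\ \ \forall i,\qquad\sum_jy_j=1,\qquad0\le y^\pm\le Y,\qquad y_j\ge0.$$

Let $i$ and $j$ be the first active indices. Set $y^\pm=(\pm\alpha_i(x))_+$ and $y_j=1$. Give constraint $i$ the multiplier $1$, the equation the multiplier $-\beta_j(x)$, and the other constraints on $y^+-y^-$ and the upper bounds the multiplier $0$. These solutions are primal and dual feasible, with common value $h(x)$. ∎

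In the families below, we remove the pieces indexed by $H$ by subtracting a large constant from them, and we use a common $Y$. Only the vectors $b_\omega$ then depend on $H$. By Lemma EC.4(1), the optimal pairs at any $x\notin H$ equal those of the instance with $H=\emptyset$. This justifies Remark 2.

**Lemma EC.6.** *Suppose that, for each cell $H$, there is an instance whose $\epsilon$-optimal points all lie in $H$ and whose answers at points outside $H$ equal those of one reference instance. Every algorithm that solves these instances has iteration complexity $T\ge(kl)^n/9-1/3$.*

**Proof.** Assume that $T$ is finite. By Markov's inequality, on each instance the algorithm succeeds within $3T$ iterations with probability at least $1/3$.

Fix its random choices, and run it on the reference instance for at most $3T$ iterations. List its queries and its output, if any. The run on instance $H$ coincides with this run until a point of $H$ is queried. So success on that instance within $3T$ iterations requires a listed point in $H$. At most $3T+1$ cells contain a listed point. Taking expectations gives $(kl)^n/3\le3T+1$. ∎

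**Proof of Theorem 3.** Fix $a\in(0,1]$, and let $M_a$ be the minimum appearing in (3). We show that $T\ge48^{-n}M_a/9-1/3$. Put $\gamma=a/(16\epsilon)$. If $\gamma<1$, then $M_a\le16^n$ and there is nothing to prove. Otherwise, take

$$k=\big\lfloor\min\{K(a)^{1/n},\gamma\}\big\rfloor,\qquad l=\big\lfloor\sqrt{\gamma/k}\big\rfloor,\qquad\eta=2\epsilon/a.$$

Then $kl\ge\sqrt{k\gamma}/2$, which gives $(kl)^n\ge48^{-n}M_a$. Since $kl^2\le\gamma$, we also have

$$\eta\le\frac1{8kl^2}=\frac{kr^2}2\le\frac r2.\tag{EC.3}$$

Because $k^n\le K(a)$, we can assign pairwise disjoint events $A_{\mathcal B}$ to the blocks $\mathcal B$, with $\max_{p\in\mathcal P}p(A_{\mathcal B})\ge a$. Let $\xi$ be the center of $\mathcal B$, and let $\chi_{\mathcal B}(x)$ be half the $\ell_\infty$-distance from $x$ to $\mathcal B$. In instance $H$, set

$$h_\omega=\Big[\max\{\chi_{\mathcal B},\eta\}+\tfrac k2\varphi^H_{\mathcal B,\xi}\Big]-\Big[\chi_{\mathcal B}+\tfrac k2\varphi^\emptyset_{\mathcal B,\xi}\Big]\qquad\text{for }\omega\in A_{\mathcal B},$$

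and set $h_\omega=0$ for unassigned scenarios. Each bracket is a maximum of affine functions whose gradients have $\ell_\infty$-norm at most $\frac12+\frac12$. So Lemma EC.5 applies, and the answers outside $H$ equal those for $H=\emptyset$.

Let $x\in\mathcal U\setminus H$. For $\omega\in A_{\mathcal B}$, we have $h_\omega(x)=(\eta-\chi_{\mathcal B}(x))_+\ge0$, and this equals $\eta$ when $x\in\mathcal B$. Therefore $F(x)\ge a\eta=2\epsilon$.

Now consider $x_H$. If $H\subseteq\mathcal B$ and $\omega\in A_{\mathcal B}$, then Lemma EC.4(3) and (EC.3) give $h_\omega(x_H)\le\eta-kr^2/2\le0$. For any other block, $\varphi^H_{\mathcal B,\xi}=\varphi^\emptyset_{\mathcal B,\xi}$ and $\chi_{\mathcal B}(x_H)\ge r/2\ge\eta$, so $h_\omega(x_H)=0$. Thus $F(x_H)\le0$.

All $\epsilon$-optimal points therefore lie in $H$. Apply Lemma EC.6 and take the supremum over $a$. ∎

**Proof of Corollary 1.** For one distribution, $K(a)\le1/a$, so $M(\epsilon)=\epsilon^{-n/2}$.

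The set in the second row is contained in the set in the third row. On the larger set, the Cauchy–Schwarz inequality gives $p(A)\le\sqrt{\kappa|A|/N}$, so $K(a)\le\kappa/a^2$. The smaller set contains the uniform distribution on any $\lceil N/\kappa\rceil$ scenarios, so it has $K(1)\ge\kappa/4$. Since $n\ge2$, substituting in (3) proves both rows.

On the total variation ball, $\overline P(A)=\min\{1,|A|/N+\rho\}$ for nonempty $A$. Hence $K(\rho)=N$, and $K(a)\le2/a$ for $a\ge2\rho$. The choices $a=1$ and $a=\rho$ give the lower estimate. Treating $a\ge2\rho$ and $a<2\rho$ separately gives the upper estimate. ∎

**Proof of Theorem 4.** *Part 1.* Here $F$ is convex and varies by at most $n$ on $\mathcal U$. One iteration gives $F(x)$ and the subgradient $\sum_\omega p^*_\omega u_\omega(x)$, where $p^*$ is a worst-case distribution at $x$. The center-of-gravity method finds an $\epsilon$-minimizer of such a function in $O(\log(1/\epsilon))$ evaluations (Nemirovski and Yudin 1983).

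*Part 2.* Put $\gamma=1/(32\epsilon)\ge1$, and take

$$k=\big\lfloor\min\{N^{1/n}/4,\gamma\}\big\rfloor,\qquad l=\big\lfloor\sqrt{\gamma/k}\big\rfloor,\qquad\sigma=\frac1{2k}.$$

Use the support $\frac1k\{-1,0,\dots,k+1\}^n$. It has $(k+3)^n\le N$ points, and we repeat points to obtain $N$ scenarios. The set (5) consists of the distributions on this support with mean $x$ and variance at most $\sigma^2$ in each coordinate.

Let $x\in\mathcal U$, with $x_j\in[i/k,(i+1)/k]$ and $0\le i<k$. The distribution on $\{i/k,(i+1)/k\}$ with mean $x_j$ has variance at most $\sigma^2$. The distribution on $\{(i-1)/k,(i+2)/k\}$ with mean $x_j$ has variance at least $2/k^2>\sigma^2$. Some mixture of the two has variance exactly $\sigma^2$.

The product of these mixtures over $j$ is a distribution $p^x\in\mathcal P(x)$, so A2 holds. It satisfies $\sum_\omega p^x_\omega\|x-\xi_\omega\|^2=n\sigma^2$, and it is supported within $\ell_\infty$-distance $2/k$ of $x$.

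Let $\mathcal B_\omega=\mathcal U\cap(\xi_\omega+[-2/k,2/k]^n)$, which is a box and a nonempty union of blocks. In instance $H$, set

$$h_\omega=\tfrac k4\,\varphi^H_{\mathcal B_\omega,\xi_\omega}.$$

All pieces have gradients in $[-1,1]^n$. So Lemma EC.5 applies with $L_\omega=0$, and the answers outside $H$ equal those for $H=\emptyset$.

For $x\in\mathcal U\setminus H$, we have $x\in\mathcal B_\omega$ whenever $p^x_\omega>0$. Lemma EC.4(2) then gives

$$F(x)\ge\tfrac k4\big(n\sigma^2-r^2/4\big).$$

Lemma EC.4(3) and the variance constraints give

$$F(x_H)\le\tfrac k4\big(n\sigma^2-r^2\big).$$

The difference is at least $3kr^2/16=3/(64kl^2)\ge3\epsilon/2$, so all $\epsilon$-optimal points lie in $H$. Finally, $kl\ge\sqrt{k\gamma}/2$ implies that $(kl)^n$ is at least a positive constant, depending only on $n$, times $\min\{\sqrt N\epsilon^{-n/2},\epsilon^{-n}\}$. Lemma EC.6 completes the proof. ∎

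## References

Arya R, Arya S, da Fonseca GD, Mount DM (2022) Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms* 18. arXiv:1910.14459.

Basciftci B, Ahmed S, Shen S (2021) Distributionally robust facility location problem under decision-dependent stochastic demand. *Eur. J. Oper. Res.* 292.

Baucke R, Downward A, Zakeri G (2018) A deterministic algorithm for solving stochastic minimax dynamic programmes. Preprint, Optimization Online.

Bonito A, Cohen A, Dahmen W, DeVore R, Petrova G, Siegel JW (2026) Sampling and reconstruction of convex functions. arXiv:2606.04190.

Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.

Downward A, Dowson O, Baucke R (2020) Stochastic dual dynamic programming with stagewise-dependent objective uncertainty. *Oper. Res. Lett.* 48.

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

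Filippi C (2004) An algorithm for approximate multiparametric linear programming. *J. Optim. Theory Appl.* 120.

Gärtner B, Welzl E (2001) A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25.

Haussler D, Welzl E (1987) $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2.

John F (1948) Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant* (Interscience).

Kang S, Bansal M (2025) Bi-parameterized two-stage stochastic min-max and min-min mixed integer programs. arXiv:2501.01081.

Klartag B, Milman VD (2005) Geometry of log-concave functions and measures. *Geom. Dedicata* 112.

Kuperberg G (2008) From the Mahler conjecture to Gauss linking integrals. *Geom. Funct. Anal.* 18.

Li H, Cui Y (2024) A decomposition algorithm for two-stage stochastic programs with nonconvex recourse functions. *SIAM J. Optim.* 34. arXiv:2204.01269.

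Liu J, Cui Y, Pang JS, Sen S (2020) Two-stage stochastic programming with linearly bi-parameterized quadratic recourse. *SIAM J. Optim.* 30.

Luo F, Mehrotra S (2020) Distributionally robust optimization with decision dependent ambiguity sets. *Optim. Lett.* 14. arXiv:1806.09215.

Mahler K (1939) Ein Übertragungsprinzip für konvexe Körper. *Časopis Pěst. Mat. Fys.* 68.

Matoušek J (2002) *Lectures on Discrete Geometry* (Springer).

Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.

Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

Rahimian H, Mehrotra S (2026) On the relevance of incorporating decision dependence in distributional ambiguity. arXiv:2609.33926.

Vavasis SA (1992) Approximation algorithms for indefinite quadratic programming. *Math. Programming* 57.

Zhang S, Sun XA (2022) Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Programming* 196. arXiv:1912.13278.

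Zhong S, Cui Y, Nie J (2024) Towards global solutions for nonconvex two-stage stochastic programs: A polynomial lower approximation approach. *SIAM J. Optim.* 34. arXiv:2310.04243.
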